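# To Couple and to Telescope: A Short Proof of Approximate Equilibrium in Repeated Karma Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karma mechanisms allocate scarce resources through repeated auctions in an artificial currency that returns to the bidders after each round. Berriaud et al. introduced *adaptive karma pacing* for these auctions. Their main theorem states that this strategy is an approximate Nash equilibrium in large populations. We give a short, self-contained proof of the same finite-horizon bound and the same limit. Each round is coupled with a stationary market at the current price level, after which the payments telescope. No dual objective is introduced and nothing is differentiated. The proof also closes a gap in the original argument, which applies monotonicity outside the hyperplane on which it is assumed. Our constant depends only on the constants in the hypotheses, including the distance of the stationary multipliers from their bounds.

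## 1 Introduction

When charging money for a shared resource is unacceptable, users can bid for it in a currency that is worthless elsewhere. In a *karma* mechanism [6], the payments go back to the population, so a user who yields today can afford to win tomorrow. Each user must then learn what a unit of karma is worth.

Berriaud, Elokda, Jalota, Frazzoli, Pavone and Dörfler [4] proposed a learning rule for this task, modeled on the adaptive pacing of Balseiro and Gur [2]. A user divides its valuation by a multiplier, which it raises after losing karma and lowers after gaining karma. Their main result [4, Theorem 4.3] bounds the benefit of a unilateral deviation from this rule, and shows that the benefit vanishes in a large market with many parallel auctions.

The proof in [4], which is the only one we know, compares both costs with an expected dual objective. It needs coordinatewise Lipschitz estimates for that objective, for the expected gain, and for the expected loss. The last estimate is the longest part. The law of the $\gamma$-th highest competing bid is expanded over participant sets, price setters and winner sets, and four families of derivatives are bounded separately.

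### 1.1 Contribution

We prove the theorem without using any lemma of [2] or [4]. The argument has three parts.

- **Coupling and telescoping.** One exchange inequality and one algebraic identity bound the cost of both the deviator and the follower (Lemma B.1). They replace the dual objective and the coordinatewise estimates.
- **A moving price level.** A deviator who hoards karma raises the other agents' multipliers. We therefore measure the error from the *ray* of stationary profiles. Summing one drift inequality controls this error (Lemma B.2).
- **Staying where monotonicity applies.** The same drift inequality keeps the rescaled profile near the region in which monotonicity is assumed (Lemmas B.4 and B.5).

The first two parts replace the original proof, and the third supplies a step missing from it. The statement in [4] does not specify what its constant depends on, or under which play its hitting time is measured. We fix both points in Section 4 and explain these choices, including one limitation, in Section 5.

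Sections 2 and 3 recall the model and the strategy, and Section 4 states the theorem. Appendix A reviews related work, and Appendix B contains the complete proof.

## 2 Problem Setup

### 2.1 Notation

Vectors are bold and $\|\cdot\|$ is the Euclidean norm. We write $P_{[a,b]}$ for projection on $[a,b]$, and $\mathbb E_t$ for expectation given everything before round $t$. Lists of bids are padded with zeros, so their order statistics always exist.

### 2.2 Setting

We use the parallel auction model of [4]. There are $N\ge2$ agents, $T$ rounds, and $M$ auctions per round, each with $\gamma\ge1$ prizes. In round $t$, agent $j$ draws an auction $m_{j,t}$ from a distribution $\pi_j$. It also draws a valuation $v_{j,t}\in[0,1]$ from a distribution function $F_j$ with density at most $\overline\nu$. All draws are independent. The *matching probabilities* are $a_{i,j}=\mathbb P(m_{i,t}=m_{j,t})$, and $\mathbf a_i=(a_{i,j})_{j\ne i}$.

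Agent $j$ holds karma $k_{j,t}$ and bids $b_{j,t}\in[0,k_{j,t}]$. Its *competing bid* $d_{j,t}$ is the $\gamma$-th highest other bid in its auction. Its allocation is $x_{j,t}=\mathbf 1\{b_{j,t}>d_{j,t}\}$ and it pays $z_{j,t}=x_{j,t}d_{j,t}$. The price $p_{m,t}$ of auction $m$ is its $(\gamma+1)$-th highest bid. The common gain, the losses and the budgets satisfy
$$
g_t=\frac\gamma N\sum_m p_{m,t}=\frac1N\sum_j z_{j,t},\qquad \ell_{j,t}=z_{j,t}-g_t,\qquad k_{j,t+1}=k_{j,t}-\ell_{j,t}\ge0 .
$$
In particular $\sum_j\ell_{j,t}=0$. As in [4], positive bids do not tie. This holds almost surely in the rounds that we analyze. We put $\overline k_1=\max_jk_{j,1}$.

The expected total cost of agent $i$ is $\mathcal C_i=\mathbb E\sum_t v_{i,t}(1-\Delta x_{i,t})$, where $\Delta\in(0,1]$. A strategy may use the past of all agents, the agent's own current draws, and private randomness.

## 3 Adaptive Karma Pacing

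> **Algorithm 1: Adaptive Karma Pacing $K$ [4].**
>
> **Input:** bounds $0<\underline\mu<\overline\mu$, a shared step size $\epsilon>0$, and $\mu_{j,1}\in[\underline\mu,\overline\mu]$.
>
> **For** $t=1,\dots,T$:
> 1. Bid $b_{j,t}=\min\{\Delta v_{j,t}/P_{[\underline\mu,\overline\mu]}(\mu_{j,t}),\ k_{j,t}\}$.
> 2. Set $\mu_{j,t+1}=\mu_{j,t}+\epsilon\,\ell_{j,t}$.

Write $B=\Delta/\underline\mu$ and $\kappa=\overline\mu/\underline\mu$. The *hitting time* $\mathscr T$ is the largest $t\in\{0,\dots,T\}$ such that every agent $j$ who follows $K$ has
$$\mu_{j,s}\in[\underline\mu,\overline\mu]\quad\text{and}\quad k_{j,s}\ge B\qquad\text{for all }s\le t.$$
Up to time $\mathscr T$, these agents bid $\Delta v_{j,t}/\mu_{j,t}$. The event $\{t\le\mathscr T\}$ is determined before round $t$.

## 4 Analysis of Adaptive Karma Pacing

### 4.1 Definitions and Assumptions

For $\boldsymbol\mu\in\mathbb R^N_{>0}$, the *$\boldsymbol\mu$-market* is a single round in which each agent $j$ bids $\Delta v_j/\mu_j$. Let $Z_j(\boldsymbol\mu)$, $G(\boldsymbol\mu)$ and $L_j=Z_j-G$ be its expected payments, gain and losses. Scaling all bids leaves the allocation unchanged, and
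$$
\sum_jL_j(\boldsymbol\mu)=0,\qquad \mathbf L(\eta\boldsymbol\mu)=\mathbf L(\boldsymbol\mu)/\eta\quad(\eta>0).\tag{1}
$$
Let $U=(\underline\mu,\overline\mu)^N$ and $H=\{\boldsymbol\mu:\sum_j\mu_j=\sum_j\mu_{j,1}\}$. The hypotheses below come from [4, Appendix D.3]. We give the name $\delta$ to the slack in the strict inequalities $\underline\mu<\mu_j^\star<\overline\mu$ assumed there.

**Assumption 1 (Monotonicity).** There is $\lambda>0$ such that
$$(\boldsymbol\mu-\boldsymbol\mu')^\top(\mathbf L(\boldsymbol\mu)-\mathbf L(\boldsymbol\mu'))\le-\lambda\|\boldsymbol\mu-\boldsymbol\mu'\|^2\qquad\text{for all }\boldsymbol\mu,\boldsymbol\mu'\in U\cap H.$$

**Assumption 2 (Parameter Design).** We have $\epsilon\le1/(2\lambda)$. There is a stationary profile $\boldsymbol\mu^\star\in H$, meaning $\mathbf L(\boldsymbol\mu^\star)=0$, with all entries in $[\underline\mu+\delta,\overline\mu-\delta]$ for some $\delta>0$.

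**Assumption 3 (Asymptotic Framework).** Let $T,N,M\to\infty$ with $\gamma,\Delta,\underline\mu,\overline\mu,\overline\nu,\lambda,\delta$ fixed. The following hold.

1. $\max_i\|\mathbf a_i\|\to0$, $N\epsilon\to0$, $\epsilon^{3/2}T\to\infty$ and $\overline k_1/T\to0$.
2. $k_{j,1}>(\overline\mu-\mu_{j,1})/\epsilon+B$ for all $j$.
3. The expected number of rounds remaining when some multiplier first leaves $[\underline\mu,\overline\mu]$ is $o(T)$, uniformly over the strategy of any one agent when the others follow $K$.

### 4.2 Approximate Nash Equilibrium in Parallel Auctions

Fix an agent $i$. Let $\mathbb E^\beta$ refer to the play in which $i$ uses $\beta$ and the others use $K$. Define
$$
\alpha=\|\mathbf a_i\|+\frac\gamma{\sqrt N},\qquad
r=\sqrt{N\epsilon}\Big(1+\frac1{\epsilon^{3/2}T}\Big)+\alpha,\qquad
\theta=\sup_{\beta'}\frac{\mathbb E^{\beta'}[T-\mathscr T]}T .
$$

**Theorem 4.1 (Approximate Nash Equilibrium; Theorem 4.3 of [4]).** *Under Assumptions 1 and 2, there is a constant $C=C(\Delta,\underline\mu,\overline\mu,\overline\nu,\lambda,\delta)$ such that every agent $i$ and strategy $\beta$ satisfy*
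$$
\frac1T\Big(\mathcal C_i^{\mathbf K}-\mathcal C_i^{\beta,\mathbf K_{-i}}\Big)\le C\left(\Big(\|\mathbf a_i\|+\frac{M\gamma}N\Big)r+\frac\gamma N+\frac{\overline k_1}T+\Big(\frac{\overline k_1}T+\frac{M\gamma}N\Big)\theta\right).\tag{2}
$$
*If $T\le\exp(\delta/(4\kappa\sqrt\epsilon))$, the supremum in $\theta$ may be restricted to $\beta'\in\{K,\beta\}$. If Assumption 3 also holds, then*
$$
\lim_{T,N,M\to\infty}\frac1T\Big(\mathcal C_i^{\mathbf K}-\inf_\beta\mathcal C_i^{\beta,\mathbf K_{-i}}\Big)=0 .
$$

The proof is in Appendix B, and its idea is as follows. The total multiplier of the other agents defines a scale $\eta_t$. We compare round $t$ with the $\eta_t\boldsymbol\mu^\star$-market, in which agent $i$ breaks even and has an expected saving $u^\star$ that does not depend on $\eta_t$.

If karma is valued at $\eta_t\mu_i^\star$, no bid does much better than $u^\star$. If karma is valued at $\mu_{i,t}$, strategy $K$ does almost as well as $u^\star$. Both values are affine functions of the budget of agent $i$, so in both cases the karma terms telescope. The remaining error is controlled by the distance of the other multipliers from $\eta_t\boldsymbol\mu^\star$, which has negative drift.

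## 5 Discussion

*Comparison to the original proof.* Appendix E.1 of [4] handles a deviation by applying Assumption 1 to the profile $(\mu_i^\star,\boldsymbol\mu_{-i,t})$. This profile need not lie in $H$, or even stay near it: an agent who abstains adds $\epsilon g_t$ to the sum of the other multipliers in every round. Rescaling by $\eta_t$ returns the profile to $H$. It may then lie outside $U$, and Appendix B.4 deals with this possibility.

*Discussion of assumptions.* The proof in [4, Appendix E.4] uses the earliest hitting time in the population, both under $\mathbf K$ and under the deviation. Its limit then takes an infimum over deviations. Our $\theta$ and Assumption 3.3 record this use, although [4] prints its hitting-time condition agent by agent. We place no condition on the deviator's remaining budget.

A limit over growing markets requires the hypotheses to hold uniformly. We read $\underline\mu<\mu_j^\star<\overline\mu$ uniformly, just as we read $\lambda>0$. The constants displayed in the proof in [4] do not involve $\delta$, and we do not prove (2) with a constant independent of $\delta$. Proposition B.3 gives a bound free of $\delta$, but with a possibly earlier stopping time.

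*Future work.* Lemma B.5 shows that Assumption 3.3 forces $T=O(N/\epsilon)$. This is compatible with the other rate conditions, for example when $\epsilon=N^{-3/2}$ and $T=N^{12/5}$. On longer horizons an abstaining agent can end the period in which the others bid without clipping. Whether it can profit afterwards is not settled here.

## References

[1] S. Afiouni and C. Kroer. Convergence of pacing dynamics in second-price auction markets. arXiv:2611.39388, 2026.

[2] S. R. Balseiro and Y. Gur. Learning in repeated auctions with budgets: Regret minimization and equilibrium. *Management Science* 65:3952–3968, 2019.

[3] S. R. Balseiro, H. Lu and V. Mirrokni. The best of many worlds: Dual mirror descent for online allocation problems. *Operations Research* 71:101–119, 2023.

[4] D. Berriaud, E. Elokda, D. Jalota, E. Frazzoli, M. Pavone and F. Dörfler. To spend or to gain: Online learning in repeated karma auctions. *AAMAS*, 2025. arXiv:2403.04057.

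[5] B. Efron and C. Stein. The jackknife estimate of variance. *Annals of Statistics* 9:586–596, 1981.

[6] E. Elokda, S. Bolognani, A. Censi, F. Dörfler and E. Frazzoli. A self-contained karma economy for the dynamic allocation of common resources. arXiv:2207.00495, 2022.

[7] G. Fikioris, R. Kleinberg, Y. Kolumbus, Y. Mansour and É. Tardos. Robust temporal guarantees in budgeted sequential auctions. arXiv:2602.17916, 2026.

[8] G. Fikioris, B. Sivan and É. Tardos. Learning vs. optimizing bidders in budgeted auctions. arXiv:2604.08517, 2026.

[9] J. Gaitonde, Y. Li, B. Light, B. Lucier and A. Slivkins. Budget pacing in repeated auctions: Regret and efficiency without convergence. *ITCS*, 2023.

[10] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability* 14:502–525, 1982.

[11] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

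## A Related Work

*Learning in repeated auctions.* The model, the strategy, the theorem and the scale invariance in (1) are due to [4]. Balseiro and Gur [2] originated the plan of combining strong monotonicity, small matching probabilities and a Lagrangian bound on the deviator, and we keep that plan.

Later work on pacing treats budgets that are not redistributed. It includes guarantees without convergence [9], other sufficient conditions for convergence [1], and equilibrium for constant valuations [7]. Fikioris, Sivan and Tardos [8] bound an optimizer's value against one pacing learner, using a dual variable that depends on the learner's state. Our moving value $\eta_t\mu_i^\star$ is similar in spirit.

*Proof techniques.* Balseiro, Lu and Mirrokni [3] control complementary slackness by the pathwise regret of the dual update. Our bound for the follower is an instance of their idea, and identity (7) is the usual gradient descent calculation [11]. We also use it with a negative step, to bound the deviator. Lemma B.4 combines the resampling idea of Efron and Stein [5] with Hajek's exponential drift method [10]. All the estimates we need are proved below.

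## B Proof of the Main Theorem

Positive constants $C,c$ may change from line to line. They depend only on $\Delta,\underline\mu,\overline\mu,\overline\nu,\lambda$ and, from Section B.4 on, on $\delta$. We often use the following fact.

> **(O)** An order statistic is monotone in the entries, and moves by at most the largest change in an entry.

### B.1 The Price Level

Fix $i$ and $\beta$, allowing $\beta=K$. Put
$$
S=\sum_{j\ne i}\mu_j^\star,\qquad \eta_t=\frac1S\sum_{j\ne i}\mu_{j,t},\qquad e_{j,t}=\mu_{j,t}-\eta_t\mu_j^\star\ \ (j\ne i),\qquad e_{i,t}=0 .
$$
Then $\sum_je_{j,t}=0$. Since the losses sum to zero,
$$
\eta_{t+1}=\eta_t-\epsilon\,\ell_{i,t}/S.\tag{3}
$$

Let $t\le\mathscr T$. Then $\eta_t\in[1/\kappa,\kappa]$. Only agent $i$ can bid more than $B$, so all prices and payments, as well as $d_{i,t}$ and $g_t$, lie in $[0,B]$. The *rescaled profile*
$$
\mathbf y_t=\boldsymbol\mu^\star+\mathbf e_t/\eta_t\ \in\ H\cap[\underline\mu/\kappa,\ \kappa\overline\mu]^N
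$$
satisfies $\eta_ty_{j,t}=\mu_{j,t}$ for $j\ne i$. Its *overshoot* $\omega_t\in[0,1)$ is the least $\omega\ge0$ such that $(1-\omega)\mathbf y_t+\omega\boldsymbol\mu^\star$ lies in the closed box $\overline U$.

Given a tolerance $\overline\omega\ge0$, let $\tau$ be the largest $t\le\mathscr T$ with $\omega_1,\dots,\omega_t\le\overline\omega$. The event $\{t\le\tau\}$ is determined before round $t$. Hence $\mathbb E\sum_{t\le\tau}Y_t=\mathbb E\sum_{t\le\tau}\mathbb E_tY_t$ for bounded variables $Y_t$.

### B.2 Bounds on the Total Expected Cost

Let $W^\beta=\mathbb E^\beta\sum_t\Delta v_{i,t}x_{i,t}$ be the expected saving, so that $\mathcal C_i^{\mathbf K}-\mathcal C_i^{\beta,\mathbf K_{-i}}=W^\beta-W^K$. Let $u^\star$ be the expectation of $\Delta v_ix_i$ in the $\boldsymbol\mu^\star$-market.

**Lemma B.1 (Comparison with the Stationary Market).** *Let*
$$A^\beta=\mathbb E^\beta\Big[\alpha\sum_{t\le\tau}\|\mathbf e_t\|+T-\tau\Big]+T\Big(\epsilon+\frac\gamma N\Big).$$
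*Then $W^\beta\le Tu^\star+C(A^\beta+k_{i,1})$ and $W^K\ge Tu^\star-C(A^K+1/\epsilon)$.*

*Proof.* **Coupling.** For $t\le\tau$, run the $\eta_t\boldsymbol\mu^\star$-market on the draws of round $t$ and mark its outcomes with a star. We drop the subscripts $i,t$. By scale invariance,
$$\mathbb E_t[\Delta vx^\star]=u^\star,\qquad \mathbb E_t[\ell^\star]=0 .$$
The two bids of an agent $j\ne i$ differ by at most $C|e_j|$. Therefore (O) gives
$$
|d-d^\star|\le C\sum_{j\ne i}\mathbf 1\{m_j=m_i\}|e_j|,\qquad |g-g^\star|\le C\frac\gamma N\big(\|\mathbf e\|_1+1\big),
$$
where the last $1$ accounts for the auction containing $i$. By Cauchy–Schwarz, $D=|d-d^\star|+|g-g^\star|$ satisfies
$$
\mathbb E_tD\le C(\alpha\|\mathbf e_t\|+\gamma/N).\tag{4}
$$

**Exchange.** For any $q$ we have $\Delta vx-q\ell=x(\Delta v-qd)+qg$. Take $q=\eta_t\mu_i^\star$. Then $x^\star$ maximizes $x'(\Delta v-qd^\star)$ over $x'\in\{0,1\}$, so
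$$
\Delta vx-q\ell\ \le\ x(\Delta v-qd^\star)+qg^\star+qD\ \le\ \Delta vx^\star-q\ell^\star+qD.\tag{5}
$$
If $\beta=K$, take instead $q=\mu_{i,t}$. Now $x$ maximizes $x'(\Delta v-qd)$, and exchanging the two markets gives
$$
\Delta vx-q\ell\ \ge\ \Delta vx^\star-q\ell^\star-qD.\tag{6}
$$
In both cases $q=q_t\in(0,\kappa\overline\mu]$ is known before round $t$, so $\mathbb E_t[\Delta vx^\star-q\ell^\star]=u^\star$.

**Telescoping.** In both cases $q_{t+1}=q_t+h\ell_t$ for a constant $h$. With $X=\sum_{t\le\tau}\ell_t$, expanding $X^2$ gives
$$
\sum_{t\le\tau}q_t\ell_t=q_1X+\frac h2\Big(X^2-\sum_{t\le\tau}\ell_t^2\Big).\tag{7}
$$
In (5), we have $h=-\epsilon\mu_i^\star/S\in[-\kappa\epsilon,0]$ by (3). Also $X=k_{i,1}-k_{i,\tau+1}\le k_{i,1}$. So (7) is at most $C(k_{i,1}+\epsilon T)$.

In (6), we have $h=\epsilon$. Minimizing over $X$ shows that (7) is at least $-\overline\mu^2/(2\epsilon)-\epsilon B^2T/2$.

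Sum (5) or (6) over $t\le\tau$, take expectations, and use (4). Each later round contributes $|\Delta vx-u^\star|\le1$. ∎

### B.3 Controlling the Expected Error

Define
$$
R_t=\sqrt{\|\mathbf e_t\|^2+N\epsilon},\qquad \mathbf w_t=\frac{\mathbf e_t}{R_t},\qquad \zeta_t=\mathbf w_t^\top(\mathbf z_t-\mathbb E_t\mathbf z_t),\qquad \rho=1-\frac{\lambda\epsilon}{\kappa^2}.
$$
Then $R_1\le C\sqrt N$, $\|\mathbf w_t\|\le1$, $\mathbb E_t\zeta_t=0$ and $\rho\in[1/2,1)$.

**Lemma B.2 (Drift).** *For $t\le\mathscr T$,*
$$
R_{t+1}\le\rho R_t+C\epsilon\,(r+\sqrt N\omega_t)+\epsilon\zeta_t.\tag{8}
$$

*Proof.* We drop the subscript $t$. Independence gives $Z_j(\boldsymbol\mu)=\mathbb E[d_j(1-F_j(\mu_jd_j/\Delta))]$, and $F_j$ is $\overline\nu$-Lipschitz. By (O), and because $G$ is the average of the $Z_j$,
$$\|\mathbf L(\boldsymbol\mu)-\mathbf L(\boldsymbol\mu')\|_\infty\le C\|\boldsymbol\mu-\boldsymbol\mu'\|_\infty\quad\text{on }[\underline\mu/\kappa,\kappa\overline\mu]^N.$$
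In particular, Assumption 1 extends to $\overline U\cap H$. Applying it to $\boldsymbol\mu^\star$ and $\mathbf y'=(1-\omega)\mathbf y+\omega\boldsymbol\mu^\star$ gives
$$(\mathbf y-\boldsymbol\mu^\star)^\top\mathbf L(\mathbf y')\le-\lambda(1-\omega)\|\mathbf y-\boldsymbol\mu^\star\|^2.$$
Since $\|\mathbf y-\mathbf y'\|_\infty\le C\omega$ and $\|\mathbf y-\boldsymbol\mu^\star\|\le C\sqrt N$, it follows that
$$
(\mathbf y-\boldsymbol\mu^\star)^\top\mathbf L(\mathbf y)\le-\lambda\|\mathbf y-\boldsymbol\mu^\star\|^2+C\sqrt N\,\omega\,\|\mathbf y-\boldsymbol\mu^\star\|.\tag{9}
$$

By (3), $\mathbf e_{t+1}=\mathbf e+\epsilon\boldsymbol\xi$, where $\xi_i=0$ and $\xi_j=z_j-g+\ell_i\mu_j^\star/S$ for $j\neq i$. Thus $|\xi_j|\le2B$, and
$$
\begin{aligned}
R_{t+1}&\overset{(a)}\le R+\epsilon\,\mathbf w^\top\boldsymbol\xi+\frac{\epsilon^2\|\boldsymbol\xi\|^2}{2R}\\
&\overset{(b)}\le R+\epsilon\,\mathbf w^\top\mathbf z+C\epsilon r\\
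&\overset{(c)}\le R+\epsilon\,\mathbf w^\top\mathbf L(\eta\mathbf y)+C\epsilon r+\epsilon\zeta .
\end{aligned}
$$
Step (a) is concavity of the square root. Step (b) uses $w_i=\sum_jw_j=0$, $|\mathbf w^\top\boldsymbol\mu^\star|/S\le2\kappa/\sqrt N$ and $R\ge\sqrt{N\epsilon}$. For (c), an agent $j\ne i$ pays what it would pay in the $\eta\mathbf y$-market unless it meets $i$. Hence $|\mathbb E_tz_j-Z_j(\eta\mathbf y)|\le Ba_{i,j}$, which contributes at most $\epsilon B\|\mathbf a_i\|$. Also $\mathbf w^\top\mathbf Z=\mathbf w^\top\mathbf L$.

Finally, (1) and (9) give
$$
\mathbf w^\top\mathbf L(\eta\mathbf y)=\frac{(\mathbf y-\boldsymbol\mu^\star)^\top\mathbf L(\mathbf y)}R\le-\frac\lambda{\kappa^2}\frac{\|\mathbf e\|^2}R+C\sqrt N\omega,
$$
and $\|\mathbf e\|^2/R\ge R-\sqrt{N\epsilon}\ge R-r$. ∎

**Proposition B.3 (Gain from a Deviation).** *For every tolerance $\overline\omega\ge0$,*
$$
\frac{W^\beta-W^K}T\le C\left(\alpha\big(r+\sqrt N\,\overline\omega\big)+\frac{k_{i,1}}T+\frac{\mathbb E^K[T-\tau]+\mathbb E^\beta[T-\tau]}T\right).
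$$

*Proof.* Sum (8) over $t\le\tau$ and take expectations. Since $\sqrt N/\epsilon\le Tr$, in either play
$$
\mathbb E\sum_{t\le\tau}\|\mathbf e_t\|\le\mathbb E\sum_{t\le\tau}R_t\le\frac{R_1+C\epsilon T(r+\sqrt N\overline\omega)}{1-\rho}\le CT(r+\sqrt N\overline\omega).
$$
Insert this in Lemma B.1. As $\alpha\sqrt N\ge\gamma\ge1$, each of $\epsilon$, $1/(\epsilon T)$ and $\gamma/N$ is at most $C\alpha r$. ∎

### B.4 Control of the Hitting Time

It remains to replace $\tau$ by $\mathscr T$. From now on, $\overline\omega=N^{-3/4}$. Since $r\ge N^{-1/2}$, we have $\sqrt N\overline\omega=N^{-1/4}\le\sqrt r$. The next lemma says that a larger overshoot is impossible early, because $\eta_t$ is still near $1$, and unlikely later, because $\mathbf e_t$ has become small.

**Lemma B.4 (Overshoots Are Rare).** *If $r$ is below a sufficiently small constant, then under every $\beta$,*
$$\mathbb P(\tau<\mathscr T)\le T\exp\big(-\delta/(2\kappa\sqrt\epsilon)\big).$$

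*Proof.* **Variance.** Condition on the past before a round $t\le\mathscr T$. The pairs $(b_j,m_j)$ are then independent. Write $\mathbf w^\top\mathbf z=\sum_mf_m$, where $f_m=\sum_{j:m_j=m}w_jz_j$. Each $f_m$ has at most $\gamma$ nonzero terms, so $\sum_mf_m^2\le\gamma B^2$.

Let $f_{m,j}$ be the expectation of $f_m$ given the first $j$ pairs. Let $f'_{m,j}$ be the same quantity with the $j$-th pair replaced by an independent copy. For each $j$, these differ for at most two auctions $m$. Orthogonality of martingale increments and Cauchy–Schwarz give
$$
\mathbb E_t\zeta_t^2=\frac12\sum_j\mathbb E_t\Big(\sum_m(f_{m,j}-f'_{m,j})\Big)^2\le\sum_{j,m}\mathbb E_t(f_{m,j}-f'_{m,j})^2=2\sum_m\operatorname{Var}_tf_m\le2\gamma B^2 .
$$

**Exponential moment.** We have $\sqrt\epsilon|\zeta_t|\le B\sqrt{N\epsilon}\le1$ and $\gamma\sqrt\epsilon\le r^2$. Since $e^x\le1+x+x^2$ on $[-1,1]$, we get $\mathbb E_te^{\sqrt\epsilon\zeta_t}\le e^{2B^2\gamma\epsilon}\le e^{C\sqrt{\epsilon r}}$.

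For $t\ge0$ let $\phi_t=\mathbb E[e^{R_{t+1}/\sqrt\epsilon}\,\mathbf 1\{t\le\tau\}]$. By (8) and Jensen's inequality, $\phi_t\le e^{C\sqrt{\epsilon r}}\phi_{t-1}^{\,\rho}$ for $t\ge1$. Iterating,
$$
\phi_t\le\exp\big((\rho^tR_1+C\sqrt r)/\sqrt\epsilon\big).\tag{10}
$$

**Exit.** Suppose $\tau=t<\mathscr T$, so that $\omega_{t+1}>N^{-3/4}$. Each coordinate of $\mathbf y_{t+1}$ is within $s=\kappa\overline\mu|\eta_{t+1}-1|$ of $[\underline\mu,\overline\mu]$. Hence $\omega_{t+1}\le s/(s+\delta)$. Also $\eta_1-1=(\mu_i^\star-\mu_{i,1})/S$, because $\boldsymbol\mu^\star\in H$. So (3) gives
$$N^{-3/4}<\omega_{t+1}\le C(1+\epsilon t)/N .$$
The event is therefore possible only if $\epsilon t\ge cN^{1/4}-1$. For such $t$,
$$\rho^tR_1\le C\sqrt Ne^{-cN^{1/4}}\le CN^{-1/4}\le C\sqrt r.$$
On this event $\mathbf y_{t+1}\notin\overline U$, so $R_{t+1}\ge\delta/\kappa$. By Markov's inequality and (10), its probability is at most $\exp((C\sqrt r-\delta/\kappa)/\sqrt\epsilon)$. Take $r$ small enough that $C\sqrt r\le\delta/(2\kappa)$, and sum over $0\le t<T$. ∎

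**Lemma B.5 (Abstention).** *We have $M\gamma/N\ge c$. If $N$ exceeds a sufficiently large constant and agent $i$ always bids zero, then $\mathbb E[\mathscr T]\le CN/\epsilon$.*

*Proof.* Define $\mathbf y\in U\cap H$ by $y_j=\mu_j^\star+\delta(\mathbf 1\{j=1\}-1/N)$. Assumption 1 and (1) give $\delta L_1(\mathbf y)\le-\lambda\delta^2(1-1/N)$. Hence
$$BM\gamma/N\ \ge\ G(\mathbf y)\ \ge\ -L_1(\mathbf y)\ \ge\ \lambda\delta/2 .$$

For $t\le\mathscr T$, each agent $j\ne i$ bids at least $1/\kappa$ times its bid in the $\mathbf y$-market. Discarding the auction that contains $i$ and using (O), we get $\mathbb E_tg_t\ge(G(\mathbf y)-\gamma B/N)/\kappa$. Thus $\mathbb E_tg_t\ge\lambda\delta/(4\kappa)$ whenever
$$\gamma/N\le\lambda\delta/(4B).\tag{11}$$
This is the meaning of "sufficiently large" in the statement: the threshold is $4\gamma B/(\lambda\delta)$, and it is the only constant that depends on $\gamma$.

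When $i$ abstains, $\sum_{j\ne i}\mu_{j,t}$ grows by $\epsilon g_t$ in each round. This sum starts positive and is at most $N\overline\mu+\epsilon B$ at time $\mathscr T+1$. Hence $c\epsilon\,\mathbb E[\mathscr T]\le\epsilon\,\mathbb E\sum_{t\le\mathscr T}g_t\le CN$. ∎

### B.5 Conclusion

*Proof of Theorem 4.1.* Since $M\gamma/N\ge c$, inequality (2) follows from
$$
\frac{W^\beta-W^K}T\le C\Big(r+\frac{k_{i,1}}T+\theta\Big).\tag{12}
$$
The left side is at most $1$. We may therefore assume that $\theta\le1/2$ and that $r$ is below a small constant. Then $N\epsilon\le r^2\le1$, and $\gamma/N\le r^2$ gives (11).

Since $\theta\le1/2$, abstention has $\mathbb E[\mathscr T]\ge T/2$. Lemma B.5 now yields
$$
T\le CN/\epsilon\le C\epsilon^{-2}\le C\exp\big(\delta/(4\kappa\sqrt\epsilon)\big).
$$
This is the only use of a strategy other than $K$ and $\beta$. It is unnecessary if $T\le\exp(\delta/(4\kappa\sqrt\epsilon))$ is given.

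By Lemma B.4, under both $K$ and $\beta$,
$$\mathbb P(\tau<\mathscr T)\le C\exp\big(-\delta/(4\kappa\sqrt\epsilon)\big)\le C\sqrt\epsilon\le Cr .$$
Thus $\mathbb E[T-\tau]/T\le\theta+Cr$ in both plays. Also $\alpha(r+\sqrt N\overline\omega)\le2r$, so Proposition B.3 gives (12).

For the limit, a follower has $k_{j,t}=k_{j,1}-(\mu_{j,t}-\mu_{j,1})/\epsilon$. By Assumption 3.2, this exceeds $B$ whenever $\mu_{j,t}\le\overline\mu$. Assumption 3.3 therefore gives $\theta\to0$. Assumption 3.1 gives $r\to0$ and $k_{i,1}/T\to0$. So the right side of (12) tends to zero uniformly in $\beta$. The supremum of the left side is nonnegative, because $\beta=K$ is allowed. ∎
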